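# A Moment Law for Parallel Sampling in World Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A World Action Model (WAM) denoises a high-dimensional video together with a low-dimensional action, and only the action is executed. We determine what a given number of parallel rounds can reveal about that action in the worst case. We assume bounded data, video dimension $D$, fixed action dimension, root-mean-square denoiser error $\varepsilon$ along the noise schedule, and polynomially many evaluations per round. For a shared noise level and $1\le R\le\sqrt D$, the minimax error for an action moment of degree $j$ after $R$ rounds is
$$\Theta\big(\min\{1,\ \varepsilon(\sqrt D/R)^{j-1}\}\big),$$
up to factors of $\log(D/\varepsilon)$ in the number of rounds. An analogous law holds for separate video and action schedules.

For a shared noise level, let $\varepsilon=D^{-r}$ and $R=D^\rho$, with $0\le\rho<1/2$ and $r/(1/2-\rho)$ not an integer. A sampler can then learn all moments up to degree $J=\lceil r/(1/2-\rho)\rceil$, but in the worst case cannot distinguish action laws that share them. The optimal Wasserstein error of the sampled action is $\Theta(1/J)$.

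The one-round threshold persists when the weights are available. Among efficiently computable policies on a fixed finite action set, accurate WAMs of polylogarithmic depth realize exactly those whose moments up to that threshold are computable in polylogarithmic depth.

## 1 Introduction

World Action Models generate a robot's next actions jointly with a prediction of its future observations. The video accounts for almost all of the state, and the robot waits while it is denoised. DASH (Anonymous, 2027) shortens this wait by evaluating several denoising positions at once. It accepts inexact intermediate states when their estimated effect on the final action is small, and places no separate requirement on the video.

This design raises a quantitative question: how much latency can be saved by caring only about the action? The guarantee for DASH bounds the action's deviation under assumed sensitivity bounds. It does not say how many rounds a given action accuracy requires, or whether retraining could do better.

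We answer both questions in the worst case. The answer is organized by the moments of the action. In about $R$ rounds, a sampler can advance until the video's signal amplitude is $R/\sqrt D$. If the action's amplitude at that point is $\alpha_a$, its moments of degree $j$ enter the network's output at order $\alpha_a^{j-1}$. They can be recovered when this exceeds the network's error. Queries at later noise levels need not help, because the network is only guaranteed to be accurate on videos that the sampler has not yet found.

Our contributions, for bounded data and fixed action dimension, are as follows.

- **Matching bounds for every moment.** We give an estimator and a lower bound for arbitrary monotone schedules, at amplitudes up to one. They agree up to constants in the error and logarithmic factors in the number of rounds (Theorems 1 and 2). The lower bound is unconditional and covers all algorithms with polynomially many network evaluations per round.
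- **The latency–accuracy curve.** For power-law schedules and inverse-polynomial network error, away from threshold values, we find the exact limiting minimax error for sampling the action and for estimating any continuous action statistic. For each finite action set we find the exact round exponent, which is always below $1/2$ (Corollary 3).
- **A characterization with access to the weights.** In the same regime, we characterize the efficient finite-action policies that accurate shallow WAMs realize (Theorem 4). Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no polynomial-size circuit of polylogarithmic depth estimates an action statistic better, in the worst case, than one black-box round (Corollary 5).

## 2 Related Work

**World Action Models.** Yuan et al. (2026) ask whether future video must be generated at test time. Zhou et al. (2026) find empirically that most of its benefit comes from the first pass of the video expert. We describe what a first parallel pass can guarantee, and what further rounds add.

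**Efficient Inference and Its Limits.** Shih et al. (2023) parallelize diffusion sampling by Picard iteration. Hu et al. (2025) and Anari et al. (2025) propose trajectories with a frozen drift, and the latter obtain $\widetilde O(\sqrt d)$ rounds for a complete $d$-dimensional sample. Our sampler adapts their proposals and their square-root accounting to a partial trajectory with mean-square network error.

Xun and Price (2026) prove a $\widetilde\Omega(\sqrt d)$ bound on total queries, with subsequent refinements in arXiv:2612.27482 and arXiv:2612.31494. The closest round lower bound is due to Kou and Wang (2026). They obtain $\widetilde\Omega(d^{1/3})$ for near-isotropic targets and $\Omega(d)$ for exponentially anisotropic ones. These results concern the complete sample. From them we take the idea of an accurate network that withholds information on atypical inputs. Round-by-round exposure goes back to Karp et al. (1988).

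**Serial Computation in Diffusion Models.** Liu (2025), Liu et al. (2025) and Diaz Chao et al. (2026) study settings in which accurate denoising adds no serial power to a shallow backbone. Theorem 4 identifies how much of that limitation survives for an action generated with a large video.

**Techniques.** Hermite moment estimation appears in Wu and Yang (2020). Lower bounds through moment matching and polynomial approximation appear in Lepski et al. (1999) and Cai and Low (2011). Rejection sampling of diffusion paths follows Beskos and Roberts (2005), and Lemma 10 is a soft-covering argument in the sense of Wyner (1975).

Appendix F uses channel polarization (Arıkan, 2009), its wiretap interpretation (Mahdavifar and Vardy, 2011), and a potential argument of the kind in Guruswami and Xia (2015). Mei (2024) connects denoising networks with belief propagation on trees.

## 3 Preliminaries

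**Noise Schedules.** For fixed conditioning $c$, let the data be
$$x=(V,A)\in[-1,1]^D\times[-1,1]^k.$$
The flow-matching state of modality $m\in\{v,a\}$ is $X^m=(1-\tau^m)x^m+\tau^m\xi^m$, with independent standard Gaussian noise $\xi$. Dividing by $\tau^m$ gives
$$U^m=\alpha_m x^m+\xi^m,\qquad \alpha_m=(1-\tau^m)/\tau^m. \tag{1}$$
A *schedule* is a continuous curve $u\mapsto(\alpha_v(u),\alpha_a(u))$ with finite, nondecreasing coordinates, starting at $(0,0)$. A shared noise level means $\alpha_v=\alpha_a$.

**Network Accuracy.** A velocity prediction $f^m$ determines a denoiser $\hat x^m=X^m-\tau^m f^m$, which we clip to the cube. Let $x^*(U,u)=\mathbb E[x\mid U]$. A WAM consists of a data law and a denoiser. It is *$\varepsilon$-accurate* if
$$\mathbb E\|\hat x(U,u)-x^*(U,u)\|^2\le\varepsilon^2\qquad\text{at every point }u\text{ of the schedule}. \tag{2}$$
Norms are Euclidean, and $0<\varepsilon\le1/2$. For amplitudes at most one, denoiser and velocity errors differ by at most a factor of two. The *action law* is the law of $A$.

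**Moments.** A moment of degree $j$ is $\mathbb E[A^\gamma]$ for a multi-index with $|\gamma|=j$. We write $\pi\sim_J\pi_0$ when two action laws share all moments of degree at most $J$. For continuous $\varphi$ on $[-1,1]^k$, put
$$E_J(\varphi)=\min_{\deg p\le J}\|\varphi-p\|_\infty=\tfrac12\max_{\pi\sim_J\pi_0}\int\varphi\,d(\pi-\pi_0). \tag{3}$$
The second equality is the standard Hahn–Banach duality. The Wasserstein uncertainty left by these moments is
$$w_{k,J}=\sup_{\pi_0}\ \inf_Q\ \sup_{\pi\sim_J\pi_0}W_1(Q,\pi),$$
where $Q$ ranges over action laws. Unless indicated otherwise, constants may depend on $k$ and $J$.

## 4 Method

### 4.1 Problem Formulation

In each *round*, an algorithm submits at most $P$ queries $(U,u)$ and receives $\hat x(U,u)$ for each. The state $U$ is arbitrary, and $u$ may be any point of the schedule. Randomization and computation between rounds are unrestricted. The goal is to sample the action law or to estimate its statistics.

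Our method advances to a chosen point $u^\circ$ with amplitudes $\alpha_v\le1$ and $0<\alpha_a\le1$. It reads the action moments there and never finishes the video.

### 4.2 Anchor-Based Proposals

Set $h=\varepsilon^2/(48(D+k)^2)$ and $n_c=\max\{1,\lceil\alpha_v^2D\rceil\}$. Choose a grid $0=u_0<\dots<u_N=u^\circ$ with $N\le3/h$ and
$$\Delta_i^m:=\alpha_m(u_{i+1})^2-\alpha_m(u_i)^2\le h.$$
Choose it to contain $n_c+1$ *checkpoints*, including $0$ and $N$, such that $\alpha_v(u)^2$ grows by at most $1/D$ between consecutive checkpoints.

The *model chain* starts at $Y_0=0$ and follows
$$Y_{i+1}^m=Y_i^m+\Delta_i^m\hat x_i^m+\sqrt{\Delta_i^m}\,g_i^m, \tag{4}$$
with independent standard Gaussian $g_i$. Here $\hat x_i=\hat x(U_i,u_i)$ and $U_i^m=Y_i^m/\alpha_m(u_i)$. Where an amplitude is zero, we use $U_i^m=\zeta^m$ for an independent standard Gaussian $\zeta$, drawn once and regarded as part of the path.

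A round starts at a checkpoint $b$. Its anchor is $\bar v=0$ if $b=0$, and otherwise the previously computed value $\bar v=\hat x_b^v$. Put $\Gamma=\lceil2e^{k+5}D/\varepsilon^2\rceil$. Draw $\Gamma^2$ independent continuations from (4), with the drift replaced by $(\bar v,0)$. Evaluate the network on all their states in parallel.

### 4.3 Energy-Guided Advance

Cut each continuation at the first checkpoint $\sigma>b$ for which
$$\sum_{b\le i<\sigma}\Delta_i^v\|\hat x_i^v-\bar v\|^2\ge1, \tag{5}$$
or at $\sigma=N$ if there is none. In terms of the proposal's Gaussian increments, the likelihood ratio of this segment is
$$W=\exp\sum_{b\le i<\sigma}\Big(\langle\theta_i,g_i\rangle-\tfrac12\|\theta_i\|^2\Big),\qquad
\theta_i=\big(\sqrt{\Delta_i^v}(\hat x_i^v-\bar v),\ \sqrt{\Delta_i^a}\,\hat x_i^a\big).$$
Accept each segment with probability $\min\{1,W/\Gamma\}$, and advance along the first accepted one. The run aborts if none is accepted, or if it has not reached $N$ after
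$$R^*=C(1+\alpha_v\sqrt D)\log(1/\varepsilon)$$
rounds, where $C$ is a large absolute constant.

### 4.4 Moment Readout

Let $\mathrm{He}_\gamma$ be the product Hermite polynomial, so that $\mathbb E\,\mathrm{He}_\gamma(z+\xi)=z^\gamma$. For $|\gamma|=j-1$ and an action coordinate $l$,
$$\mathbb E\big[x_l^{*a}(U,u^\circ)\,\mathrm{He}_\gamma(U^a)\big]
=\mathbb E\big[A_l\,\mathrm{He}_\gamma(\alpha_aA+\xi^a)\big]
=\alpha_a^{j-1}\,\mathbb E[A_lA^\gamma]. \tag{6}$$
Each run therefore reports $T=\hat x_{N,l}^a\,\mathrm{He}_\gamma(U_N^a)$, or $T=0$ if it aborts. We average $\lceil\varepsilon^{-2}\rceil$ independent parallel runs and divide by $\alpha_a^{j-1}$. The same runs serve all moments.

## 5 Results

### 5.1 Black-Box Sampling

**Theorem 1 (Moment recovery).** *Fix $k$ and $J$. Let $(\alpha_v,\alpha_a)$ be a schedule point with $\alpha_v\le1$ and $0<\alpha_a\le1$. On every $\varepsilon$-accurate WAM, the method estimates each action moment of degree $1\le j\le J$ with root-mean-square error at most*
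$$C\,\varepsilon\,\alpha_a^{1-j}.$$
*It uses $O((1+\alpha_v\sqrt D)\log(1/\varepsilon))$ rounds, and only one round if $\alpha_v\sqrt D\le1$. Each round has $O(D^4\varepsilon^{-8})$ evaluations. The conclusion also holds if the action error is at most $\varepsilon$ and the video error is at most $\varepsilon/\alpha_v$.*

At $\alpha_v=D^{-1/2}$, the video therefore only needs error $\varepsilon$ per coordinate in root mean square.

**Theorem 2 (Indistinguishability beyond the moments).** *Fix $k$ and $J\ge0$. There is $c_0>0$ with the following property. Let $(\alpha_v,\alpha_a)\in[0,1]^2$ be a schedule point, let $0<\delta<1$, and suppose*
$$\pi\sim_J\pi_0,\qquad \alpha_a^J\,\mathrm{TV}(\pi,\pi_0)\le c_0\varepsilon.$$
*There is a random pair of $\varepsilon$-accurate WAMs with action laws $\pi$ and $\pi_0$, the second not depending on $\pi$, for which the following holds. Every algorithm using at most*
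$$\frac{c_0\,\alpha_v\sqrt D}{\log(DP/(\varepsilon\delta))} \tag{7}$$
*rounds of $P$ queries, run with the same coins, has the same output on both models with probability at least $1-\delta$.*

*In particular, for each moment of degree $j=J+1$, every algorithm within (7) for $\delta=1/2$ has worst-case expected error $\Omega(\min\{1,\varepsilon\alpha_a^{1-j}\})$.*

Taking $\alpha_v=\alpha_a=R/\sqrt D$ gives the formula in the abstract. We next translate it into guarantees for the executed action.

**Corollary 3 (Latency–accuracy curve).** *Fix $k$, $\beta>0$, $r>0$ and $0\le\rho<1/2$. Suppose the schedule follows $\alpha_a=\alpha_v^\beta$ for $0\le\alpha_v\le1$. Let $\varepsilon=D^{-r}$, and allow $\lfloor D^\rho\rfloor$ rounds of $D^C$ queries, for any fixed $C\ge5+8r$. For (a) and (b), suppose the integer $J$ satisfies*
$$J-1<\frac{r}{\beta(1/2-\rho)}<J. \tag{8}$$
*The following hold as $D\to\infty$.*

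*(a) For each continuous $\varphi$, the minimax expected error in estimating $\mathbb E\varphi(A)$ tends to $E_J(\varphi)$.*

*(b) The minimax $W_1$ error in sampling the action tends to $w_{k,J}$. Moreover, $1/(J+1)\le w_{k,J}\le C_k/J$, with $C_k$ independent of $J$.*

*(c) Suppose actions lie in a known finite set. Let $j$ be the least degree at which polynomials interpolate every function on this set, and assume $j\ge2$. Put*
$$\rho^*=\frac12-\frac{r}{\beta(j-1)}.$$
*The minimax total variation error tends to zero if $\rho>\rho^*$. It is at least $1/2-o(1)$ if $\rho<\rho^*$.*

A scalar action with $q$ levels has $j=q-1$, and $k$ binary commands have $j=k$.

Table 1: **Rounds needed to sample a scalar action** with a shared noise level. Powers of $D$ are exact up to $D^{o(1)}$.

| Network error | 2 levels | 3 levels | 4 levels | 5 levels |
|---|---|---|---|---|
| $D^{-1/4}$ | $1$ | $D^{1/4}$ | $D^{3/8}$ | $D^{5/12}$ |
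| $D^{-3/4}$ | $1$ | $1$ | $D^{1/8}$ | $D^{1/4}$ |

### 5.2 Access to the Weights

Feature caching and distillation can inspect the network, so they call for a different model. Let $c\in\{0,1\}^n$ and fix a finite set $\mathcal A\subset([-1,1]\cap\mathbb Q)^k$. Fix a rational $\beta>0$, and use the schedule $\alpha_a=\alpha_v^\beta$ with early stopping at $\alpha_v=D$.

All circuits are nonuniform Boolean circuits. A circuit family is *shallow* if it has polynomial size and polylogarithmic depth. A real function of $c$ is *efficient*, or *shallow*, if for every $C$ it can be approximated within $n^{-C}$ by polynomial-size, or shallow, circuits. A policy $\pi(\cdot\mid c)$ on $\mathcal A$ is efficient if its probabilities are.

A *shallow WAM family* has $D\le\mathrm{poly}(n)$. Its denoiser is a shallow circuit that reads $c$ and fixed-point truncations of $(U,\alpha_v)$ with polynomially many bits. A policy is *$r$-realizable* if, for every $C$, some shallow WAM family satisfies the following for all large $n$ and all $c$:

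- $D\ge n^C$, and the model is $D^{-r}$-accurate;
- its action law is within $n^{-C}$ of $\pi(\cdot\mid c)$ in total variation.

**Theorem 4 (Policies of shallow WAMs).** *Let $r>0$ and $J-1<2r/\beta<J$. An efficient policy on $\mathcal A$ is $r$-realizable if and only if its moments of degree at most $J$ are shallow. The realizing models can be chosen with $V$ and $A$ independent given $c$.*

This $J$ is the one-round value in (8). Apart from these moments, the policy can be any polynomial-size computation. The video carries out that computation even though, given $c$, it contains no statistical information about the action.

**Corollary 5 (Limits of distillation).** *Let $r,\beta,J$ be as in Theorem 4, and assume $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$. For every continuous $\varphi$ and $\theta>0$, there is a shallow $D^{-r}$-accurate WAM family for which no shallow circuit family estimates $\mathbb E[\varphi(A)\mid c]$ within $E_J(\varphi)-\theta$ on all inputs. There is also such a family for which no randomized shallow circuit family samples the action within $W_1$ distance $1/(J+1)-\theta$ on all inputs.*

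## 6 Conclusion

For bounded WAMs with fixed action dimension, the worst-case value of additional parallel rounds is measured by the action moments they expose. Latency determines how far the video advances, the schedule determines the action's amplitude at that point, and network accuracy determines which moments can be read there. For power-law schedules and finite action sets, the moments available in one round are also exactly the part of an efficient policy that a shallow network must compute without help from the video.

# Appendix

## A Limitations

The results concern worst-case sequential depth. The estimator uses far more parallel evaluations than a deployed system would, and its constants grow with $k$ and $J$. The hard videos are highly redundant artificial codes. We target the action law rather than the output of a particular seed.

The lower bounds assume accuracy along one schedule. If a network is accurate at independently chosen noise levels, Theorem 1 applies with $\alpha_v=0$ and needs one round.

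Parts (a) and (b) of Corollary 3, and Theorem 4, exclude threshold values. Only Corollary 5 uses a complexity assumption.

## B Matching Moments

If $Z>0$ and $|N'|\le Z'$, then, with the convention $0/0=0$,
$$Z\,\big|N/Z-N'/Z'\big|\le|N-N'|+|Z-Z'|. \tag{9}$$
For an action law $\pi$ and amplitude $\alpha$, the Bayes denoiser is $m_\pi=N_\pi/Z_\pi$, where
$$(Z_\pi,N_\pi)(U)=\int(1,z)\,e^{\alpha\langle z,U\rangle-\alpha^2\|z\|^2/2}\,\pi(dz).$$

**Lemma 6 (Matching denoisers).** *If $\pi\sim_J\pi_0$, $\alpha\le1$, and $U=\alpha A+\xi$ with $A\sim\pi$, then*
$$\big(\mathbb E\|m_\pi(U)-m_{\pi_0}(U)\|^2\big)^{1/2}\le C\alpha^J\,\mathrm{TV}(\pi,\pi_0).$$

*Proof.* Expand the exponential in $\alpha$ with $U$ fixed. The coefficient of $\alpha^i$ is a polynomial of degree at most $i$ in $z$. Terms with $i<J$ therefore cancel in both $Z_\pi-Z_{\pi_0}$ and $N_\pi-N_{\pi_0}$.

The Taylor remainder is at most $C\alpha^Je^{C\|U\|}$, uniformly in $z$, while $Z_\pi\ge e^{-C(1+\|U\|)}$. By (9),
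$$\|m_\pi-m_{\pi_0}\|\le C\alpha^Je^{C\|U\|}\,\mathrm{TV}(\pi,\pi_0).$$
The exponential moments of $\|U\|$ are bounded. □

## C Analysis of the Estimator

Let $\widehat\Pi$ be the path law of (4). Let $\Pi$ be the law of the true path
$$Y_i^m=\alpha_m(u_i)^2x^m+B^m(\alpha_m(u_i)^2),$$
where the $B^m$ are independent Brownian motions.

Under $\Pi$, the current state is sufficient for $x$. Thus $m_i=x^*(U_i,u_i)$ is the conditional mean of $x$ given the path so far, and is a martingale. Put $e_i=\hat x_i-m_i$. We use only
$$\alpha_v^2\,\mathbb E_\Pi\|e_i^v\|^2\le\varepsilon^2,\qquad \mathbb E_\Pi\|e_i^a\|^2\le\varepsilon^2. \tag{10}$$

**Lemma 7 (Path accuracy).** $\mathrm{KL}(\Pi\,\|\,\widehat\Pi)\le2\varepsilon^2$.

*Proof.* Regard $\Delta_i$ as a diagonal matrix, and omit coordinates with zero increment. Given the past, the normalized true increment is a mixture of $\mathcal N(\Delta_i^{1/2}x,I)$ over the posterior. Its mean is $\Delta_i^{1/2}m_i$. Its divergence from $\mathcal N(\Delta_i^{1/2}\hat x_i,I)$ is therefore $\frac12\|\Delta_i^{1/2}e_i\|^2$ plus its divergence from $\mathcal N(\Delta_i^{1/2}m_i,I)$.

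The latter is at most the $\chi^2$ divergence, which equals $\mathbb Ee^z-1$. Here $z=\langle x-m_i,\Delta_i(x'-m_i)\rangle$ for independent posterior samples $x,x'$. Since $\mathbb Ez=0$ and $|z|\le4h(D+k)\le1$, this is at most $16h^2(D+k)^2$.

Over at most $3/h$ steps, these terms sum to at most $\varepsilon^2$. By (10), the expected error terms also sum to at most $\varepsilon^2$. The chain rule completes the proof. □

**Lemma 8 (Acceptance).** *Without the round limit, the law of a run is within $\varepsilon^2$ of $\widehat\Pi$ in total variation. On completed paths it is at most $2\widehat\Pi$.*

*Proof.* The last checkpoint interval adds at most $4$ to the sum in (5). The action contributes at most $k$ to $\sum\|\theta_i\|^2$. Hence $\sum\|\theta_i\|^2\le k+5$.

The stopped exponential martingales for $\theta$ and $2\theta$ give $\mathbb EW=1$ and $\mathbb EW^2\le e^{k+5}$. Consequently,
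$$\kappa:=\mathbb E\min\{W,\Gamma\}\ge1-e^{k+5}/\Gamma\ge1-\varepsilon^2/(2D).$$

An accepted segment has density $\min\{W,\Gamma\}/\kappa$ relative to the proposal. Its law is within $1-\kappa$ of the model's segment law, and is at most $1/\kappa$ times that law. The probability of no acceptance is at most $e^{-\kappa\Gamma}\le\varepsilon^2/(2D)$.

There are at most $n_c\le D$ segments. Add the errors and multiply the density bounds. □

Rule (5) divides any complete path into segments, and each segment costs one round.

**Lemma 9 (Progress).** *With $\Pi$-probability at least $1-11\varepsilon^2$, the path has at most $R^*$ segments.*

*Proof.* All vectors in this proof are video components. Consider a segment $[b,\sigma]$ other than the first or last, and put $\ell=\sum_{b\le i<\sigma}\Delta_i^v$. By (5) and the triangle inequality, at least one of
$$\text{(i)}\ \Big(\sum_{b\le i<\sigma}\Delta_i^v\|e_i\|^2\Big)^{1/2},\qquad
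\text{(ii)}\ \sqrt\ell\,\|e_b\|,\qquad
\text{(iii)}\ \sqrt\ell\max_{b\le i\le\sigma}\|m_i-m_b\|$$
is at least $1/3$. We count segments of each type.

By (10) and Markov's inequality, type (i) occurs with probability at most $9\varepsilon^2$.

The lengths $\ell$ of all segments sum to $\alpha_v^2$. By Cauchy–Schwarz, the number of type (ii) is at most $3(\alpha_v^2\sum_b\|e_b\|^2)^{1/2}$, where the sum runs over all $n_c$ nonfinal checkpoints. By (10), this exceeds $3\sqrt{n_c}$ with probability at most $\varepsilon^2$.

For type (iii), condition on the past at any segment boundary. Doob's inequality and orthogonality of martingale increments bound the expected sum of the remaining squared maxima by $4D$. The expected remaining count is thus at most $6\alpha_v\sqrt D\le6\sqrt{n_c}$.

It follows that another $\lceil12\sqrt{n_c}\rceil$ segments of type (iii) occur with conditional probability at most $1/2$. Iterating $\lceil2\log_2(1/\varepsilon)\rceil$ times bounds their number by $O(\sqrt{n_c}\log(1/\varepsilon))$, except with probability $\varepsilon^2$. □

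**Proof of Theorem 1.** The evaluation count is $\lceil\varepsilon^{-2}\rceil\Gamma^2(N+1)=O(D^4\varepsilon^{-8})$. If $\alpha_v\sqrt D\le1$, then $n_c=1$ and there is one round.

Let $\widetilde\Pi$ be the law of a run, including an abort symbol. Write $d_H(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, which is at most both $\mathrm{KL}$ and $2\,\mathrm{TV}$. Let $\Psi$ replace paths with more than $R^*$ segments by the abort symbol. Lemmas 7–9 give
$$d_H(\Pi,\widetilde\Pi)\le d_H(\Pi,\Psi\Pi)+d_H(\Psi\Pi,\Psi\widehat\Pi)+d_H(\Psi\widehat\Pi,\widetilde\Pi)\le8\varepsilon.$$

Under both $\Pi$ and $\widehat\Pi$, the vector $U_N^a$ is a standard Gaussian plus a vector in $[-1,1]^k$. Thus $T$ has bounded second moment under these laws, and under $\widetilde\Pi$ by Lemma 8. Cauchy–Schwarz gives
$$|\mathbb E_\Pi T-\mathbb E_{\widetilde\Pi}T|\le d_H(\Pi,\widetilde\Pi)\big(\|T\|_{L^2(\Pi)}+\|T\|_{L^2(\widetilde\Pi)}\big)\le C\varepsilon.$$

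By (10), $\mathbb E_\Pi T$ is within $C\varepsilon$ of the value in (6). The average of the runs has standard deviation at most $C\varepsilon$. Dividing by $\alpha_a^{j-1}$ proves the theorem. □

## D A Video That Must Be Found Gradually

We construct a video law whose samples are cliques in a hidden graph. An accurate denoiser will need only a small part of the graph. In this appendix, $n$ is the number of blocks, $L\le n$ is a positive integer with $2^L\ge n$, and logarithms have base two.

**The graph.** Block $i\in\{1,\dots,n\}$ has one vertex for each element of $\{\pm1\}^{64n}$. Each of its vertices is *alive* with probability $p_i=2^{-16n-16i}$. Each pair in different blocks is adjacent with probability $1/2$. All these choices are independent, and together they form $H$.

A *clique* is a set of alive, pairwise adjacent vertices. For a set $S$ with at most one vertex per block, put
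$$\Lambda(S)=\mathbf 1[S\text{ is a clique}]\,/\,\mathbb P(S\text{ is a clique}).$$
Let $d=64n^2$. We identify $x\in\{\pm1\}^d$ with its $n$ vertices, and let $\mu_H$ be uniform on the $n$-cliques.

**Depths.** Given $y\in\mathbb R^d$, let $\nu(x)\propto e^{\langle y,x\rangle}$. This product law is the posterior for uniform $x$ and $y=\omega^2x+\omega\xi$, at any amplitude $\omega$. For a vertex $v$ in block $i$, let $\nu(v)$ be its marginal probability and put $p_v=p_i$. Its *depth* is
$$h(v)=\log\big(p_v/\nu(v)\big).$$
Order the vertices by increasing depth, with a fixed rule for ties. Since $\sum_v\nu(v)=n$,
$$\sum_{v:\,h(v)\le s+t}p_v2^{-s}\le n2^t\qquad\text{for all }s,t. \tag{11}$$

**The view.** Start from $K=\emptyset$. While some vertex $v$ extends the clique $K$ and has $h(v)\le|K|-L$, add the first such vertex. Call the result $K_H(y)$.

The *view* at $y$ consists of $K_H(y)$, all vertices that extend it and have depth at most $|K_H(y)|+8L$, and the edges among all these vertices.

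**The denoiser.** For any $x$, list its vertices in order as $v_1,\dots,v_n$. Let $K(x)$ be the longest prefix on which $h(v_j)\le j-1-L$ for every $j$. Let $B(x)\supseteq K(x)$ be the prefix of vertices with depth at most $|K(x)|+8L$. Both depend on $y$, and neither depends on $H$. Define
$$w(x)=\nu(x)\Lambda(x),\qquad
\bar w(x)=\nu(x)\Lambda(B(x))\,\mathbf 1[K(x)=K_H(y)].$$
The Bayes denoiser of $\mu_H$ is $m_H=\sum xw(x)/\sum w(x)$. We use $\bar m=\sum x\bar w(x)/\sum\bar w(x)$, which is determined by $y$ and its view.

**Lemma 10 (The view suffices).** *Let $x$ be uniform on $\{\pm1\}^d$, and let $y=\omega^2x+\omega\xi$ be independent of $H$. For every fixed $f:\{\pm1\}^d\to[-1,1]$,*
$$\mathbb E_{y,H}\Big|\sum_{x'}f(x')\big(w(x')-\bar w(x')\big)\Big|\le Cn^22^{-L/2}.$$

*Proof.* **Step 1: removing the indicator.** Fix $x$ and $y$, and condition on $B(x)$ being a clique. The greedy procedure returns $K(x)$ unless, for some $s\le|K(x)|$, a vertex $v\notin B(x)$ of depth at most $s-L$ extends $\{v_1,\dots,v_s\}$. Each such vertex does so with probability at most $p_v2^{-s}$. Summing (11) over $s<n$ gives
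$$\mathbb P\big(K_H(y)\ne K(x)\mid B(x)\text{ is a clique}\big)\le n^22^{-L}. \tag{12}$$
Removing the indicator from $\bar w$ therefore costs at most $n^22^{-L}$.

**Step 2: regular depths.** Call $x$ *regular* for $y$ if both conditions below hold for all integers $0\le s\le n$.

1. For every integer $t\ge0$, the interval $[s-L,s-L+t]$ contains the depths of at most $t/2+L$ vertices of $x$.
2. If a vertex of $x$ has depth above $s+8L$, then the vertices of its block with depth above $s+8L$ have total $\nu$-mass at least $2^{-L}$.

The depths of $x$ are i.i.d. variables shifted by $-16i$. The number in an interval of length $t$ is therefore a sum of independent indicators with mean at most $t/16+1$. It exceeds $t/2+L$ with probability at most $2^{-t/2-L}e^{t/16+1}$, which is summable in $t$.

Since $x$ has law $\nu$ given $y$, the second condition fails with probability at most $n(n+1)2^{-L}$. Thus $x$ is irregular with probability at most $Cn^22^{-L}$. Because $\mathbb E_H\Lambda(S)=1$, discarding irregular terms costs at most twice this amount.

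Suppose $x$ is regular and $v_j\notin B(x)$. Put $s=|K(x)|$ and $g=h(v_j)-s>8L$. The depths of $v_{s+1},\dots,v_j$ lie in $(s-L,s+g]$. The first condition gives $j-s\le(g+L+1)/2+L$, so
$$h(v_j)\ge j+2L. \tag{13}$$

**Step 3: averaging the remaining vertices.** Fix $y$ and a value $B$ of $B(x)$, and let $\nu_B$ be its $\nu$-probability. The set $B$ determines $s=|K(x)|$. The event $B(x)=B$ says exactly that $x$ contains $B$ and all its other vertices have depth above $s+8L$. Conditional on this event, the other blocks are independent.

Condition also on $B$ being a clique, and put
$$\Lambda_B(x)=\mathbf 1[x\text{ is a clique}]\,/\,\mathbb P(x\text{ is a clique}\mid B\text{ is a clique}).$$
These variables have mean one. For $x,x'$ in the group, let $S=(x\cap x')\setminus B$. Their covariance is
$$\frac1{\mathbb P(B\cup S\text{ is a clique}\mid B\text{ is a clique})}-1\ \le\ \mathbf 1[S\ne\emptyset]\prod_{v_j\in S}\frac{2^j}{p_{v_j}}.$$
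Here $j$ is the rank in $x$, and each edge is charged to its later endpoint.

If $x$ is regular, the conditional $\nu$-probability that $x'$ contains a given $S\subseteq x\setminus B$ is at most $\prod_{v\in S}2^L\nu(v)$. By (13), the covariance averaged over $x'$ is therefore at most
$$\prod_{v_j\in x\setminus B}\big(1+2^{L+j-h(v_j)}\big)-1\le(1+2^{-L})^n-1\le2n2^{-L}.$$

All covariances are nonnegative. Hence the sum of $f(x)\nu(x)(\Lambda_B(x)-1)$ over regular $x$ in the group has conditional variance at most $2n2^{-L}\nu_B^2$. The factor $\Lambda(B)$ converts expectation over $H$ into this conditional expectation. The group thus contributes at most $\nu_B\sqrt{2n2^{-L}}$. Summing over $B$ finishes the proof. □

**Lemma 11 (Accuracy at all amplitudes).** *Let $0<\eta\le1/2$ and $C\log(n/\eta)\le L\le n$. With probability at least $1-\eta$, the graph has an $n$-clique and the following hold for $x\sim\mu_H$ and $y=\omega^2x+\omega\xi$.*

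*(a) For every $\omega\ge0$, $\mathbb E\|\bar m-m_H(y)\|^2\le\eta$. Here $\bar m$ is evaluated at $0$ if $\omega<\eta/(4d^2)$, and at $y$ otherwise.*

*(b) For every $\omega\ge3$, $\mathbb P(|K_H(y)|<n)\le\eta$.*

*Proof.* Let $Z_H=2^{-d}\sum_x\Lambda(x)$. It has mean one. Expanding over common vertices as above gives
$$\mathrm{Var}\,Z_H\le(1+2^{-64n}2^{32n}2^n)^n-1\le2n2^{-31n}.$$
So $Z_H\ge1/2$ except with probability $8n2^{-31n}$.

**A fixed amplitude.** The law of $y$ under $\mu_H$ has density $\sum w/Z_H$ relative to its law under uniform $x$. Apply (9) and Lemma 10, with $f=1$ and with each coordinate function. This gives
$$\mathbb E_H\Big[Z_H\,\mathbb E\|\bar m(y)-m_H(y)\|^2\Big]\le Cn^42^{-L/2}. \tag{14}$$

Weighting $H$ by $Z_H$ amounts to drawing $x$ uniformly and conditioning it to be a clique. For a vertex $v$ of $x$, the value $1/\nu(v)$ is a product of $64n$ independent copies of $1+e^{-2(\omega^2+\omega\xi_1)}$. Hence
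$$\mathbb E\,\nu(v)^{-1/2}\le(1+e^{-\omega^2/2})^{64n}. \tag{15}$$
For $\omega\ge3$, Markov's inequality gives $\nu(v)\ge2^{-15n}$ except with probability $2^{-6n}$. When this holds in every block, all depths of $x$ are at most $-L$, and $K(x)=B(x)=x$. By (12),
$$\mathbb E_H\big[Z_H\,\mathbb P(|K_H(y)|<n)\big]\le n2^{-6n}+n^22^{-L}. \tag{16}$$

**Intermediate amplitudes.** The integrands in (14) and (16) are fixed functions of $y$, bounded by $4d$. Take a geometric grid on $[\eta/(4d^2),d/\eta]$ that includes $3$. Polynomially many points in $d/\eta$ suffice to make the laws of $y$ within each grid interval $\eta/(8d)$-close in total variation.

By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $Z_H\ge1/2$, and the relevant errors are at most $\eta/4$ at zero and at all grid points. This proves the claims on the grid's range.

**Extreme amplitudes.** The Jacobian of $m_H$ is a covariance matrix, so $\|m_H(y)-m_H(0)\|\le d\|y\|$. Below the grid, this difference has mean square at most $\eta/4$, and (a) follows.

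Above the grid, apply Markov's inequality to $\nu(v)^{-1/2}-1$ using (15). Except with probability $\eta/(4d)$, every vertex of $x$ has $\nu(v)>1/2$. Each is then first in its block and has depth at most $-L$. Thus $K_H(y)=x$ and $\bar m(y)=x$. Both claims follow, since $\mathbb E\|\bar m-m_H\|^2\le\mathbb E\|\bar m-x\|^2$. □

**Lemma 12 (Slow discovery).** *Suppose an algorithm requests at most $P$ views per round, for at most $n/(20L)$ rounds. With probability at least $1-3Pn^32^{-L}$, every request has $|K_H(y)|<n$.*

*Proof.* Fix the algorithm's coins. Let $\mathcal K$ be the set of vertices seen in earlier rounds, and reveal all edges within $\mathcal K$. For each new request, run the greedy procedure on $\mathcal K$ alone.

Call it a *surprise* if, at some stage $s$ of this run, a vertex outside $\mathcal K$ extends the current clique and has depth at most $s-L$. Without a surprise, the run returns $K_H(y)$.

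A history without surprises fixes the bits within $\mathcal K$. For each $v\notin\mathcal K$, it says only that $v$ does not extend certain cliques in $\mathcal K$. This is a decreasing event in the alive bit of $v$ and its edges to $\mathcal K$. Harris's inequality (Harris, 1960) says that increasing and decreasing events are nonpositively correlated under a product measure. Therefore $v$ extends a known clique of size $s$ with conditional probability at most $p_v2^{-s}$.

By (11), the round has a surprise with probability at most $Pn^22^{-L}$. Also by (11), the views based on the restricted runs contain at most $Pn2^{8L}$ new vertices in expectation. They contain more than $2^{9L}$ with probability at most $Pn2^{-L}$.

Which vertices are new depends only on their alive bits and their edges to $\mathcal K$. The edges among them are thus independent fair coins. At most $2^{9L}$ such vertices contain a clique of size $q=20L+1$ with probability at most
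$$2^{9Lq-q(q-1)/2}\le2^{-L}.$$

Outside these events, the largest clique in $\mathcal K$ grows by at most $20L$ per round. Each returned clique $K_H(y)$ lies in the set known before its round, so its size is less than $n$. A union bound over rounds completes the proof. □

**Proof of Theorem 2.** Assume that (7) allows at least one round, since otherwise no queries are made. Put
$$M=\lceil9/\alpha_v^2\rceil,\qquad n=\big\lfloor\sqrt{D/(64M)}\big\rfloor\ge\alpha_v\sqrt D/26-1.$$
Take $\eta=\min\{\delta/2,\varepsilon^2/(16k)\}$ and $L=\lceil C\log(DP/(\varepsilon\delta))\rceil$. For large $C$ and then small $c_0$, Lemmas 11 and 12 apply, each with failure probability at most $\delta/2$.

Let $V$ consist of $M$ copies of $x\sim\mu_H$, padded with zeros. Let $A\sim\pi$ be independent of $V$. At schedule point $u$, sum the noisy copies and multiply by $\alpha_v(u)$. This gives the sufficient statistic $y=\omega^2x+\omega\xi$, with $\omega=\alpha_v(u)\sqrt M$. From the given point $u^\circ$ onward, $\omega\ge3$.

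The video head returns $M$ copies of the denoiser in Lemma 11, padded with zeros. The action head returns
$$\hat x^a=\begin{cases}m_\pi(U^a)&\text{if }u>u^\circ\text{ and }|K_H(y)|=n,\\ m_{\pi_0}(U^a)&\text{otherwise.}\end{cases}$$

Copying multiplies the squared video error by $M\le D$. We therefore apply Lemma 11 with $\eta/D$ in place of $\eta$, which our choice of $L$ permits. The squared video error is then at most $\eta$.

For $u\le u^\circ$, Lemma 6 bounds the action error by $\varepsilon/2$. For $u>u^\circ$, Lemma 11(b) bounds its square by $4k\eta$. The model is thus $\varepsilon$-accurate.

Build the second model from the same $H$, with $\pi_0$ in place of $\pi$. If $H$ fails Lemma 11, use $V=0$ and exact denoisers in both models.

Otherwise, each answer is determined by one view, and the two models agree unless that view has $|K_H(y)|=n$. By Lemma 12, the two executions agree with overall probability at least $1-\delta$.

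For the last assertion, use (3) to fix $\pi_1\sim_{j-1}\pi_0$ that differ in the given moment. Apply the result to
$$\pi=(1-t)\pi_0+t\pi_1,\qquad t=\min\{1,c_0\varepsilon\alpha_a^{1-j}\}.$$
The two moments differ by $\Omega(t)$, while the estimates agree with probability at least $1/2$. □

## E The Latency–Accuracy Curve

**Proof of Corollary 3.** For the upper bounds, apply Theorem 1 at $\alpha_v=D^{\rho'-1/2}$. Take $\rho'=0$ if $\rho=0$, and $\rho'$ slightly below $\rho$ otherwise. For large $D$ this respects the round budget. By (8), all moments of degree at most $J$ are estimated with vanishing error.

For the lower bounds, apply Theorem 2 at $\alpha_v=D^{\rho''-1/2}$, with $\rho''$ slightly above $\rho$ and $\delta=1/D$. By (8), $\alpha_a^J=o(\varepsilon)$. Any laws $\pi\sim_J\pi_0$ are therefore indistinguishable with probability $1-o(1)$.

**(a)** Estimate the expectation of a best approximating polynomial. For the converse, use the pair of laws in (3). Whenever the two outputs agree, their errors sum to at least $2E_J(\varphi)$.

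**(b)** Fix $\theta>0$. For each feasible moment vector, choose a law $Q$ within $w_{k,J}+\theta$ of all laws having those moments. By weak compactness, $Q$ is within $w_{k,J}+2\theta$ of all laws whose moments lie in some neighborhood of that vector.

Take a finite subcover of the feasible moment vectors. It has a positive Lebesgue number. With probability $1-o(1)$, our estimates therefore identify a neighborhood containing the true vector. Sample from its law $Q$. Convexity of $W_1$ gives the upper bound.

Conversely, fix $\pi_0$, and let $Q$ be the algorithm's output law averaged over the random $\pi_0$-model. For every $\pi\sim_J\pi_0$, its averaged output law on the $\pi$-model is within $\delta$ of $Q$ in total variation. By convexity, some instance has error at least $W_1(Q,\pi)-o(1)$. Take suprema over $\pi$ and $\pi_0$.

Jackson's theorem on the cube gives $E_J(\varphi)\le C_k/J$ for every $1$-Lipschitz $\varphi$. Together with (3) and Kantorovich duality, this bounds $w_{k,J}$ from above.

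For the lower bound, let $\varphi$ be piecewise linear in the first coordinate. Let it take the alternating values $\pm1/(J+1)$ at $J+2$ equally spaced points from $-1$ to $1$. It is $1$-Lipschitz. A polynomial approximating it within less than $1/(J+1)$ would change sign $J+1$ times along a line. Hence $w_{k,J}\ge E_J(\varphi)=1/(J+1)$.

**(c)** The action probabilities are fixed linear combinations of moments of degree at most $j$. If $\rho>\rho^*$, Theorem 1 estimates these with vanishing error. Project the estimates onto the simplex and sample.

By minimality of $j$, some nonzero signed measure on the action set annihilates all polynomials of degree at most $j-1$. Its normalized positive and negative parts have disjoint supports and share those moments. If $\rho<\rho^*$, Theorem 2 applies to this pair with any $\rho''\in(\rho,\rho^*)$. □

## F Shallow World Action Models

We encode each gate of a circuit in the video, so that the gates become readable one after another as the noise decreases.

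**Tree codes.** Start with the channel $s\mapsto\omega s+\xi$ on a sign $s$. From a channel, form a new one by sending either $(s,s)$ or $(z,sz)$ through two independent copies, where $z$ is a fresh uniform sign. Call these operations *repetition* and *parity*. A sequence of operations encodes $s$ in the leaves of a binary tree.

For a symmetric channel with output densities $p_\pm$, let $I$ be the mutual information in bits under a uniform input. Put $Z=\int\sqrt{p_+p_-}$ and $T=\mathrm{TV}(p_+,p_-)$. We use the following standard relations (Arıkan, 2009; Guruswami and Xia, 2015):
$$I_{\rm rep}+I_{\rm par}=2I,\qquad Z_{\rm rep}=Z^2,\qquad Z\sqrt{2-Z^2}\le Z_{\rm par}\le2Z-Z^2,$$
$$1-Z\le I\le\sqrt{1-Z^2}.$$
Directly from the definitions, $T\le\sqrt{1-Z^2}$, $T_{\rm rep}\le2T$ and $T_{\rm par}=T^2$. Write $I(\omega)$ for the information of the initial channel. It is continuous and strictly increasing.

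**Lemma 13 (A sharp threshold).** *Suppose $I(\omega')-I(\omega)\ge\gamma>0$ and $n\ge2$. Some tree code of depth $O(\log(n/\gamma))$ has $T\le2^{-n}$ at $\omega$ and $Z\le2^{-n}$ at $\omega'$.*

*Proof.* Put $G=\sqrt{Z(1-Z^2)}$. The two operations multiply $G^2$ by at most $Z(1+Z^2)$ and $(2-Z)(1-Z^2)$, respectively. These factors sum to $2-2Z^2(1-Z)\le2$, and they are unequal at $Z=0$ and $Z=1$. By compactness, the average of their square roots is at most some $\lambda<1$.

After $t$ uniformly random operations, $\mathbb EG\le\lambda^t$, while $\mathbb EI$ is unchanged. Use the same operations at both amplitudes, and mark quantities at $\omega'$ with primes. The relations above give
$$I'\le\mathbf 1[Z'\le1/8]+8G',\qquad 1-I\le\mathbf 1[T\le1/8]+8G.$$
Consequently,
$$1+\gamma\le\mathbb P(Z'\le1/8)+\mathbb P(T\le1/8)+16\lambda^t.$$
Once $16\lambda^t<\gamma$, some sequence satisfies both events.

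A repetition followed by a parity replaces a common bound $\theta$ on $Z'$ and $T$ by $4\theta^2$. Apply this pair $\lceil\log_2n\rceil$ times. □

Let $m_s$ denote the Bayes denoiser of the leaves when the root is known to be $s$.

**Lemma 14 (An unreadable root is not needed).** *Suppose a tree code has $T\le2^{-n}$ at some $\omega\in[1,2]$. At every amplitude at most $\omega$, under either root value, each leaf $e$ satisfies $\mathbb E|m_{+,e}-m_{-,e}|\le C2^{-n}$.*

*Proof.* Let $\phi$ be the standard Gaussian density. Splitting on the value of leaf $e$, write
$$p_+-p_-=\phi(U_e-\omega)F_+(U_{-e})+\phi(U_e+\omega)F_-(U_{-e}).$$
Integrate in $U_e$, first against $1$ and then against $\operatorname{sign}U_e$. Since $\omega\ge1$, this bounds both $\|F_++F_-\|_1$ and $\|F_+-F_-\|_1$ by $C2^{-n}$.

The joint laws of leaf $e$ and $U$ under the two root values are therefore $C2^{-n}$-close in total variation. Rescaling $U$ and adding noise extends this to smaller amplitudes. Now integrate (9). □

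**Shallow evaluation.** Let $\ell$ denote half the log-likelihood ratio of a subtree. At a leaf it is $\omega U_e$. At repetition and parity nodes it is, respectively,
$$\ell_1+\ell_2\qquad\text{and}\qquad\tfrac12\log\frac{\cosh(\ell_1+\ell_2)}{\cosh(\ell_1-\ell_2)}.$$

A downward pass from the root value $s$ then computes $m_s$. A repetition node passes its conditional mean $q$ to both children. At a parity node, the first child has mean
$$\tfrac{1+q}2\tanh(\ell_1+\ell_2)+\tfrac{1-q}2\tanh(\ell_1-\ell_2),$$
and the second is symmetric.

These operations have bounded Lipschitz constants, and each can be evaluated to polynomially many bits by a shallow circuit. On a tree of depth $O(\log n)$, both passes are therefore shallow, with exponentially small numerical error.

At the root, $\mathbb E[e^{-s\ell}\mid s]=Z$. Thus $s\ell\ge1$ except with probability $eZ$, and on this event rounding does not affect the decoded sign. By data processing, $Z$ does not increase with the amplitude.

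**Proof of Theorem 4.** *Necessity.* Take a realizing family for a large $C$, and apply Theorem 1 at $\alpha_v=D^{-1/2}$. One round estimates each moment of $\pi$ of degree at most $J$ with error
$$O\big(D^{-r+\beta(J-1)/2}+n^{-C}\big)=n^{-\Omega(C)}.$$

This round uses Gaussian sampling, prefix sums, parallel network evaluations, exponentials, comparisons and averages. All are shallow at polynomial precision, with the grid built into the circuit. Each proposed state coordinate and each uniform acceptance variable has bounded density. Sufficient precision therefore preserves all truncations and acceptance decisions, except with exponentially small probability.

Take the median of $O(n)$ independent copies. A union bound over $c$ shows that one choice of coins works for all inputs (Adleman, 1978). Since $C$ is arbitrary, the moments are shallow.

*Sufficiency.* Fix a positive integer $C$, and put $\theta=n^{-C-2}$.

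**Two policies with equal moments.** Let $\mathsf M$ be the rational matrix that maps a vector on $\mathcal A$ to its moments of degrees $0,\dots,J$, and let $\mathsf M^+$ be its pseudoinverse. A polynomial-size circuit computes a rational probability vector $q$ within $O(\theta)$ of $\pi$.

Since the moments are shallow and $\mathcal A$ is fixed, a shallow circuit can search a polynomial-size grid of the simplex. It finds $q_0$ with $\|\mathsf M(q_0-\pi)\|=O(\theta)$.

The vector $q+\mathsf M^+\mathsf M(q_0-q)$ is within $O(\theta)$ of $q$ and has the same moments as $q_0$. Mix this vector and $q_0$ with the uniform law, using weight $n\theta$. For large $n$, we obtain probability vectors $p\sim_Jp_0$ whose entries are at least inverse-polynomial. Here $p$ is within $n^{-C}$ of $\pi$ and has a polynomial-size circuit, while $p_0$ has a shallow circuit.

**The data.** Number the fan-in-two gates of the circuit for $p$ topologically, with values $s_1,\dots,s_S\in\{\pm1\}$. Choose $1=\omega_0<\dots<\omega_S=2$ with equal increments of $I(\omega)$. Encode $s_g$ independently, using the code of Lemma 13 for $(\omega_{g-1},\omega_g)$. The total number $d$ of leaves is polynomial in $n$.

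Let $D=n^{C'}$ for a large integer $C'\ge C$. Let $V$ consist of $M=\lfloor D/d\rfloor$ copies of the leaves, padded with zeros. Combining the noisy copies gives effective amplitude $\omega=\alpha_v\sqrt M$. Draw $A\sim p$ independently of $V$.

Given $c$, the gate values are fixed. The Bayes denoiser of tree $g$ is therefore $m_{s_g}$, and that of the action is $m_p$.

**The video head.** Decode all roots in parallel. For each $g$, apply gate $g$ to the decoded values of its inputs, reading bits of $c$ directly. Call the result $\hat s_g$, and output $m_{\hat s_g}$ on every copy of tree $g$. This is a shallow computation.

If $\omega\ge\omega_{g-1}$, the inputs of gate $g$ are decoded correctly except with probability $O(2^{-n})$. If $\omega<\omega_{g-1}$, Lemma 14 shows that either value of $\hat s_g$ gives an accurate answer. The total squared video error is at most $\mathrm{poly}(n)2^{-n}$ at every amplitude.

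**The action head.** Output $m_{p_0}$ until a switching point with $\omega\in[2,4]$. Afterwards, output the Bayes denoiser of the probability vector read from the decoded output gates, or zero if that vector is invalid. Each denoiser is a softmax average over $\mathcal A$. It is shallow to exponentially small error in the stated amplitude range, apart from input overflows of exponentially small probability.

After the switch, the decoded vector equals $p$ except with probability $O(S2^{-n})$. Before it, Lemma 6 bounds the error by
$$O(\alpha_a^J)=O\big((d/D)^{\beta J/2}\big).$$
Since $\beta J/2>r$, this is $o(D^{-r})$ when $C'$ is large. The family is thus $D^{-r}$-accurate for large $n$. □

**Proof of Corollary 5.** On a sufficiently fine rational grid, the best degree-$J$ approximation error of $\varphi$ is at least $E_J(\varphi)-\theta/2$. Linear programming duality gives rational laws $\pi_1\sim_J\pi_0$ on this grid whose expectations of $\varphi$ differ by at least $2E_J(\varphi)-\theta$.

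Choose a Boolean function $F$ in $\mathsf P\setminus\mathsf{NC}/\mathrm{poly}$. The policy $\pi(\cdot\mid c)=\pi_{F(c)}$ is efficient, and its moments of degree at most $J$ are constant. Theorem 4 realizes it within $o(1)$ in total variation. A shallow estimate with error at most $E_J(\varphi)-\theta$ would determine $F(c)$ by one comparison, a contradiction.

For sampling, use the piecewise linear $\varphi$ of Appendix E, for which $E_J(\varphi)=1/(J+1)$. Suppose a shallow sampler had the stated error. Average $\varphi$ over $O(n/\theta^2)$ parallel runs and fix the coins. This gives a shallow estimate within $E_J(\varphi)-\theta/2$ on all inputs, which the first assertion, applied with $\theta/2$, rules out. □
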